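# A direct proof of the necessary conditions for strict efficiency in Asplund spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Durea proved that if a locally Lipschitz function on an Asplund space has a strict local minimum of order one and constant $\mu$ on a closed set, then the sum of its basic subdifferential and the basic normal cone contains the closed dual ball of radius $\mu$. We give a short proof from the definition of an Asplund space and Ekeland's variational principle. It assumes no subdifferential calculus and needs no separable reduction, renorming or smooth variational principle. The same method gives Durea's two vectorial conditions for strictly Lipschitz mappings between Asplund spaces.

**Keywords** Strict efficiency · Asplund space · Basic subdifferential · Value function · Vector optimization

**Mathematics Subject Classification** 49J52 · 90C26 · 90C29

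## 1 Introduction

A feasible point is a strict solution of order one when the cost grows at least linearly as one moves away from it within the feasible set. The central result of Durea's study of these solutions [4, Theorem 3.7] is the necessary condition
$$\mu U_{X^*}\subset \partial f(\bar x)+N(S,\bar x).$$
Here $X$ is an Asplund space, $f$ is Lipschitz around the solution $\bar x$, the feasible set $S$ is closed, and $\mu$ is the growth constant. The vectorial conditions [4, Theorems 4.6 and 4.9] are deduced from it by a chain rule.

The proof in [4] quotes a difference rule for Fréchet subgradients [14] and the sum rule for basic subgradients [13,15]. The difference rule is easily avoided. It is well known that subtracting a linear functional of norm at most $\mu$ leaves $\bar x$ a local minimizer (see [3] for a recent account of such tilting), and the sum rule then finishes the proof. This is the shortest earlier argument we know, but all of its difficulty lies in the quoted rule. The usual proof of that rule rests on Fabian's fuzzy sum rule [8], or on the equivalent extremal principle. One uses the separability of the duals of separable subspaces, renorms these subspaces smoothly, applies a variational principle there, and returns to $X$ by separable reduction [13, Chapter 2]. Cúth and Fabian [2] simplified the reduction by means of a structure theorem for Asplund spaces.

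Our purpose is to replace this chain by two short steps. First, differentiating one sublinear function gives an approximate subgradient of any Lipschitz function. Second, we apply this fact to the value function of a perturbed problem, and Ekeland's principle turns the approximate subgradient into a multiplier. Approximate subgradients are enough because the basic normal cone is defined through $\varepsilon$-normals.

The ideas behind both steps have earlier sources. The first step is a one-sided form of the $\varepsilon$-differentiability lemma of Fabian and Preiss [11], and it uses the familiar device of an almost maximal slope. Fabian, Loewen and Wang [10] showed that this lemma can replace Preiss's differentiability theorem in several applications. Value functions are a standard source of multipliers [1, Chapter 3], and the link between dense $\varepsilon$-subdifferentiability and fuzzy calculus goes back to Ioffe [12] and Fabian [7]. The treatment of strictly Lipschitz mappings follows the scalarization argument of Mordukhovich and Shao [15]. We claim no novelty for the statements of the lemmas. The contribution is a direct and complete route from the definitions to the theorems of [4], with their original hypotheses and constants.

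Section 2 collects the definitions and tools. Section 3 proves the scalar theorem. Section 4 treats vectorial problems, with solid and with non-solid ordering cones.

## 2 Preliminaries

All spaces are real Banach spaces, and products carry the sum norm. We write $B(x,r)$ and $D(x,r)$ for open and closed balls, and $U_{X^*}$ for the closed unit ball of the dual $X^*$. The indicator function $\delta_S$ equals $0$ on $S$ and $+\infty$ elsewhere.

A space is *Asplund* if its continuous convex functions are generically Fréchet differentiable. We only use that every continuous sublinear function on such a space has a point of Fréchet differentiability.

The following definitions are those of [4, Definition 2.2].

**Definition 2.1** For $x\in S\subset X$ and $\varepsilon\ge0$, put
$$\widehat N_\varepsilon(S,x):=\Big\{x^*\in X^*\ \Big|\ \limsup_{y\to x,\ y\in S}\frac{x^*(y-x)}{\|y-x\|}\le\varepsilon\Big\}.$$
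The *basic normal cone* $N(S,\bar x)$ consists of the weak* limits of sequences $x_n^*\in\widehat N_{\varepsilon_n}(S,x_n)$ with $\varepsilon_n\downarrow0$, $x_n\in S$ and $x_n\to\bar x$. The *basic subdifferential* of a function $g$ finite at $\bar x$ is
$$\partial g(\bar x):=\{x^*\mid (x^*,-1)\in N(\operatorname{epi}g,(\bar x,g(\bar x)))\}.$$

For convex $g$, this is the subdifferential of convex analysis.

We work with local $\varepsilon$-supports, as in [6]. If $g$ is finite at $a$, let $\partial_\varepsilon g(a)$ be the set of all $x^*\in X^*$ such that
$$g(x)-g(a)\ge x^*(x-a)-\varepsilon\|x-a\|\quad\text{for all $x$ near $a$.}\tag{1}$$
Inequality (1) implies $(x^*,-1)\in\widehat N_\varepsilon(\operatorname{epi}g,(a,g(a)))$. For $g=\delta_S$ it implies $x^*\in\widehat N_\varepsilon(S,a)$. Hence the following facts are immediate.

- **(A)** If $g$ is $L$-Lipschitz around $a$, every element of $\partial_\varepsilon g(a)$ has norm at most $L+\varepsilon$.
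- **(B)** Let $\varepsilon_n\downarrow0$, $x_n\to\bar x$ and $x_n^*\xrightarrow{w^*}x^*$. If $g$ is continuous at $\bar x$ and $x_n^*\in\partial_{\varepsilon_n}g(x_n)$, then $x^*\in\partial g(\bar x)$. If $x_n,\bar x\in S$ and $x_n^*\in\partial_{\varepsilon_n}\delta_S(x_n)$, then $x^*\in N(S,\bar x)$.

Beyond elementary facts about convex functions, the next theorem is the only result used without proof.

**Theorem 2.2** (Ekeland [5]) *Let $(M,d)$ be a complete metric space, and let $\Phi:M\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and bounded below. If $\eta,\rho>0$ and $\Phi(m_0)<\inf\Phi+\eta\rho$, then there is $m\in M$ such that $d(m,m_0)<\rho$ and $\Phi(m)\le\Phi(m')+\eta\,d(m',m)$ for all $m'\in M$.*

We also need a classical compactness property (see [9]), and we include its standard proof.

**Lemma 2.3** *If $X$ is Asplund, every bounded sequence $(x_n^*)$ in $X^*$ has a weak\* convergent subsequence.*

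*Proof* The function $p(h):=\limsup_n x_n^*(h)$ is sublinear and continuous, so it has a derivative $x^*$ at some point $e$. Choose a subsequence with $x_{n_k}^*(e)\to p(e)$. For $h\in X$ and $t>0$,
$$\limsup_k x_{n_k}^*(h)\le\frac{p(e+th)-p(e)}{t}.$$
Letting $t\downarrow0$ gives $\limsup_k x_{n_k}^*(h)\le x^*(h)$. The same holds for $-h$, so $x_{n_k}^*(h)\to x^*(h)$. □

## 3 Scalar case

Given $f:X\to\mathbb R$ and a closed set $S\subset X$, consider the problem
$$(P_S)\qquad \min f(x),\quad x\in S.$$

**Definition 3.1** A point $\bar x\in S$ is a *strict local solution of constant $\mu>0$* for $(P_S)$ if $f(x)-f(\bar x)\ge\mu\|x-\bar x\|$ for all $x\in S$ near $\bar x$.

We first show that Lipschitz functions have $\varepsilon$-supports.

**Lemma 3.2** *Let $v$ be a Lipschitz function on an open ball $G$ of an Asplund space $Z$, and let $\varepsilon>0$. Then $\partial_\varepsilon v(u)\neq\emptyset$ for some $u\in G$.*

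*Proof* Consider the supremum of the slopes of $v$ in the direction $h$:
$$p(h):=\sup\Big\{\frac{v(z+th)-v(z)}{t}\ \Big|\ t>0,\ z\in G,\ z+th\in G\Big\}.$$
This function is positively homogeneous, and $|p(h)|\le L\|h\|$ for a Lipschitz constant $L$ of $v$. It is also subadditive. Indeed, join two points $z$ and $z+t(h+k)$ of $G$ by $2n$ steps equal alternately to $th/n$ and $tk/n$. For large $n$ all vertices lie in $G$, and adding the increments gives $v(z+t(h+k))-v(z)\le tp(h)+tp(k)$.

Thus $p$ has a Fréchet derivative $z^*$ at some point $e$. Choose $\delta>0$ such that
$$p(e-h)\le p(e)-z^*(h)+\varepsilon\delta/2\quad\text{whenever }\|h\|=\delta.$$
Put $c:=p(e)-\varepsilon\delta/2$. There are $T>0$ and $z,\,z+Te\in G$ with $v(z+Te)-v(z)>cT$. The function $s\mapsto v(z+se)-cs$ therefore attains its minimum over $[0,T]$ at some $s_0<T$. For $u:=z+s_0e$ we obtain
$$v(u+te)-v(u)\ge ct\quad\text{for }0<t\le T-s_0.$$
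If in addition $D(u,t\delta)\subset G$, then for every $h$ of norm $\delta$,
$$
\begin{aligned}
v(u+th)-v(u)&=[v(u+te)-v(u)]-[v(u+te)-v(u+th)]\\
&\ge ct-tp(e-h)\\
&\ge z^*(th)-\varepsilon\|th\|.
\end{aligned}
$$
These vectors $th$ cover a punctured neighborhood of $0$, so $z^*\in\partial_\varepsilon v(u)$. □

The next lemma produces a multiplier. The scalar theorem needs only the case where $F$ is the identity. Allowing a general $F$ does not change the proof and will serve in Section 4.

**Lemma 3.3** *Let $Z$ be Asplund, let $F:X\to Z$ be Lipschitz around $a$, and let $\varphi:Z\to\mathbb R$ be Lipschitz around $F(a)$. Let $g:X\to\mathbb R\cup\{+\infty\}$ be finite at $a$ and lower semicontinuous around $a$. If $\varepsilon>0$ and $x^*\in\partial_\varepsilon(\varphi\circ F+g)(a)$, then there are $b\in B(a,\varepsilon)$ with $g(b)<\infty$, $z\in B(F(a),\varepsilon)$ and $z^*\in Z^*$ such that*
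$$z^*\in\partial_\varepsilon\varphi(z),\qquad x^*\in\partial_{3\varepsilon}(z^*\circ F+g)(b).$$
*When $Z=X$ and $F$ is the identity, the last relation reads $x^*-z^*\in\partial_{3\varepsilon}g(b)$.*

*Proof* After replacing $g$ by $g-x^*$ and translating, we may assume that $x^*=0$, $a=0$, $F(0)=0$ and $\varphi(0)=g(0)=0$. Choose $L\ge1$ and $r\in(0,1)$ with $2Lr<\varepsilon$ such that:

- $\varphi$ is $L$-Lipschitz on $D(0,2Lr)$;
- on $C:=D(0,r)$, the map $F$ is $L$-Lipschitz, $g$ is lower semicontinuous, and $\varphi(F(x))+g(x)\ge-\varepsilon\|x\|$.

For $x\in C$ and $w\in Z$ with $\|w\|<r$, define
$$P(x,w):=\varphi(F(x)+w)+g(x)+2\varepsilon\|x\|,\qquad v(w):=\inf_{x\in C}P(x,w).$$
Then
$$P(x,w)\ge\varepsilon\|x\|-L\|w\|,\qquad v(w)\le P(0,w)\le L\|w\|.\tag{2}$$
So $v$ is finite, and it is $L$-Lipschitz as an infimum of $L$-Lipschitz functions.

Fix $\eta\in(0,r/2)$ with $(2L+1)\eta\le\varepsilon r/2$. Lemma 3.2 gives $u\in B(0,\eta)$ and $z^*\in\partial_\eta v(u)$. Since $P(x,w)\ge v(w)$, there is $\rho\in(0,\eta)$ such that
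$$\Phi(x,w):=P(x,w)-z^*(w-u)+\eta\|w-u\|\ge v(u)\quad\text{on }M:=C\times D(u,\rho).$$
Choose $x_0\in C$ with $\Phi(x_0,u)=P(x_0,u)<v(u)+\eta\rho$. By (2), $\varepsilon\|x_0\|<(2L+1)\eta$, so $\|x_0\|<r/2$.

Theorem 2.2 gives a point $(b,c)\in M$, at distance less than $\rho$ from $(x_0,u)$, which minimizes $\Phi(x,w)+\eta\|x-b\|+\eta\|w-c\|$ over $M$. In particular, $g(b)<\infty$ and $(b,c)$ is interior to $M$. Put $z:=F(b)+c$. Then $\|b\|<\varepsilon$ and $\|z\|\le2Lr<\varepsilon$. By minimality and the triangle inequality, for all $(x,w)$ near $(b,c)$,
$$\varphi(F(x)+w)-\varphi(z)+g(x)-g(b)\ge z^*(w-c)-2\eta\|w-c\|-(2\varepsilon+\eta)\|x-b\|.\tag{3}$$

Taking $x=b$ in (3) gives $z^*\in\partial_{2\eta}\varphi(z)\subset\partial_\varepsilon\varphi(z)$. Taking $w=z-F(x)$, so that $w-c=F(b)-F(x)$, gives
$$z^*(F(x)-F(b))+g(x)-g(b)\ge-\big(2\varepsilon+(2L+1)\eta\big)\|x-b\|\ge-3\varepsilon\|x-b\|$$
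for all $x$ near $b$. □

The main theorem follows by passing to the limit.

**Theorem 3.4** [4, Theorem 3.7] *Let $X$ be Asplund, let $S\subset X$ be closed, and let $f$ be Lipschitz around $\bar x\in S$. If $\bar x$ is a strict local solution of constant $\mu>0$ for $(P_S)$, then*
$$\mu U_{X^*}\subset\partial f(\bar x)+N(S,\bar x).$$

*Proof* Let $\|x^*\|\le\mu$. For $x\in S$ near $\bar x$ we have $f(x)-f(\bar x)\ge x^*(x-\bar x)$. Hence $x^*\in\partial_{1/n}(f+\delta_S)(\bar x)$ for every $n$. Lemma 3.3, with $F$ the identity, gives points $x_n\to\bar x$ and $s_n\to\bar x$ with $s_n\in S$, and functionals $u_n^*$, such that
$$u_n^*\in\partial_{1/n}f(x_n),\qquad x^*-u_n^*\in\partial_{3/n}\delta_S(s_n).$$
By (A) and Lemma 2.3, a subsequence of $(u_n^*)$ converges weak* to some $u^*$. By (B), $u^*\in\partial f(\bar x)$ and $x^*-u^*\in N(S,\bar x)$. □

*Remark 3.5* Fabian's sum rule [8] produces exact Fréchet subgradients, whereas Lemma 3.3 produces only $\varepsilon$-supports. We neither use nor reprove that sharper form, or the related representation of $N(S,\bar x)$ by limits of exact Fréchet normals. Definition 2.1 requires neither.

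## 4 Vectorial case

Now let $f:X\to Y$, where $Y$ is ordered by a proper, closed, convex and pointed cone $K$. For a closed set $S\subset X$, consider
$$(P_V)\qquad\min f(x),\quad x\in S.$$

As in [4,13], $f$ is *strictly Lipschitz* at $\bar x$ if it is Lipschitz around $\bar x$ and there is a neighborhood $V$ of $0$ in $X$ with the following property: whenever $h\in V$, $x_n\to\bar x$ and $t_n\downarrow0$, the sequence $t_n^{-1}(f(x_n+t_nh)-f(x_n))$ has a norm convergent subsequence.

Both vectorial conditions of [4] are instances of the next theorem. Its proof uses Lemma 3.3 in place of the chain rule quoted there.

**Theorem 4.1** *Let $X$ and $Y$ be Asplund, let $S\subset X$ be closed, and let $f$ be strictly Lipschitz at $\bar x\in S$. Let $\varphi:Y\to\mathbb R$ be convex and continuous, and let $\mu>0$. If*
$$\varphi(f(x)-f(\bar x))-\varphi(0)\ge\mu\|x-\bar x\|\quad\text{for all $x\in S$ near $\bar x$,}\tag{4}$$
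*then*
$$\mu U_{X^*}\subset\bigcup_{y^*\in\partial\varphi(0)}\partial(y^*\circ f)(\bar x)+N(S,\bar x).\tag{5}$$

*Proof* We may assume $f(\bar x)=0$. Fix $x^*$ with $\|x^*\|\le\mu$ and a sequence $\varepsilon_n\downarrow0$. By (4), $x^*\in\partial_{\varepsilon_n}(\varphi\circ f+\delta_S)(\bar x)$. Since $\varphi$ is locally Lipschitz, Lemma 3.3 gives $y_n\to0$, points $a_n\to\bar x$ in $S$, and functionals $y_n^*$ with
$$y_n^*\in\partial_{\varepsilon_n}\varphi(y_n),\qquad x^*\in\partial_{3\varepsilon_n}(y_n^*\circ f+\delta_S)(a_n).$$
By (A), Lemma 2.3 and (B), we may assume that $y_n^*\xrightarrow{w^*}y^*\in\partial\varphi(0)$.

Put $r_n:=(y_n^*-y^*)\circ f$. For large $n$, apply Lemma 3.3 with $F$ the identity, first to $y^*\circ f+(r_n+\delta_S)$ and then to $r_n+\delta_S$. We obtain points $x_n,z_n,s_n\to\bar x$ with $s_n\in S$, and functionals $u_n^*,w_n^*$, such that
$$u_n^*\in\partial_{3\varepsilon_n}(y^*\circ f)(x_n),\qquad w_n^*\in\partial_{9\varepsilon_n}r_n(z_n),\qquad x^*-u_n^*-w_n^*\in\partial_{27\varepsilon_n}\delta_S(s_n).\tag{6}$$

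We show that $w_n^*\xrightarrow{w^*}0$. Given $h\in V$, use (1) to choose $t_n\downarrow0$ with
$$w_n^*(h)\le(y_n^*-y^*)(q_n)+9\varepsilon_n\|h\|,\qquad q_n:=\frac{f(z_n+t_nh)-f(z_n)}{t_n}.$$
Every subsequence of $(q_n)$ has a norm convergent subsequence, while $(y_n^*-y^*)$ is bounded and weak* null. Hence $(y_n^*-y^*)(q_n)\to0$, and $\limsup_n w_n^*(h)\le0$. By positive homogeneity this inequality holds for all $h\in X$. Applying it to $h$ and $-h$ proves the claim.

Finally, (A) and Lemma 2.3 allow us to assume that $u_n^*\xrightarrow{w^*}u^*$. Then (6) and (B) give $u^*\in\partial(y^*\circ f)(\bar x)$ and $x^*-u^*\in N(S,\bar x)$. □

### 4.1 Solid ordering cones

A point $\bar x\in S$ is a *local strict solution of constant $\mu>0$* for $(P_V)$ if
$$d(f(x)-f(\bar x),-K)\ge\mu\|x-\bar x\|\quad\text{for all $x\in S$ near $\bar x$.}$$
For $e\in\operatorname{int}K$, let $\varphi_e(y):=\inf\{\lambda\in\mathbb R\mid y\in\lambda e-K\}$.

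**Corollary 4.2** [4, Theorem 4.6] *Let $X$ and $Y$ be Asplund, let $f$ be strictly Lipschitz at $\bar x$, and let $e\in\operatorname{int}K$ have norm one. If $\bar x$ is a local strict solution of constant $\mu$ for $(P_V)$, then (5) holds with $\varphi=\varphi_e$.*

*Proof* Choose $\rho>0$ with $D(e,\rho)\subset K$. Then $\rho^{-1}\|y\|e\pm y\in K$ for every $y$. Since $K$ is pointed, $\lambda e\in K$ only for $\lambda\ge0$. These two facts give $|\varphi_e(y)|\le\|y\|/\rho$. As $K$ is a convex cone, $\varphi_e$ is sublinear, and therefore convex and continuous.

If $y\notin-K$ and $y\in\lambda e-K$, then $\lambda>0$ and $d(y,-K)\le\|\lambda e\|=\lambda$. Thus $\varphi_e(y)\ge d(y,-K)$ whenever this distance is positive. This gives (4) for $x\ne\bar x$, and (4) is trivial for $x=\bar x$. Theorem 4.1 applies. □

### 4.2 Non-solid ordering cones

For cones with empty interior, [4] uses a shifted distance. Given $e\in K$, put $d_{-K-e}(y):=d(y,-K-e)$. A point $\bar x\in S$ is a *local $e$-strict solution of constant $\mu>0$* for $(P_V)$ if
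$$d_{-K-e}(f(x)-f(\bar x))-d_{-K-e}(0)\ge\mu\|x-\bar x\|\quad\text{for all $x\in S$ near $\bar x$.}$$

**Corollary 4.3** [4, Theorem 4.9] *Let $X$ and $Y$ be Asplund, let $f$ be strictly Lipschitz at $\bar x$, and let $e\in K$. If $\bar x$ is a local $e$-strict solution of constant $\mu$ for $(P_V)$, then (5) holds with $\varphi=d_{-K-e}$.*

*Proof* The distance to the convex set $-K-e$ is convex and $1$-Lipschitz, and the hypothesis is exactly (4). Theorem 4.1 applies. □
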